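\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem*{remark}{Remark}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\LZJ}{L_{\mathrm{ZJ}}}

\title{\textbf{A Short Convergence Proof of Policy Gradient for Stochastic Linear-Quadratic Control in Infinite Horizon}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Jia showed that gradient flow converges exponentially, and gradient descent linearly, for the stochastic linear-quadratic (SLQ) problem in infinite horizon with controlled diffusion. We give a short, self-contained proof with explicit constants. It rests on one estimate: around each gain of a sublevel set there is a ball of stabilizers, of fixed radius, on which the Taylor remainder of the cost is bounded in terms of the cost itself. No formula for the Hessian, no study of the boundary of the feasible set and no continuation argument are needed. The gradient domination constant is that of Zhang and Jia. The smoothness constant is at most theirs once a factor $2$ lost in their computation is restored, and an example shows that it is asymptotically sharp.
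\end{abstract}

\noindent\textbf{Keywords:} Policy gradient, stochastic linear-quadratic control, Lyapunov equation, stepsize, linear convergence

\section{Introduction}

Policy gradient (PG) is one of the basic methods of reinforcement learning \citep{sutton}. Linear-quadratic control, which goes back to \citet{kalman} and in the stochastic case to \citet{wonham}, has become the usual test of its theory. The problem is nonconvex in the feedback gain, and yet PG finds the global optimum. This paper asks how little is needed to prove that fact quantitatively.

Let $W$ be a standard scalar Brownian motion, and let $X(0)$ be a square-integrable random vector independent of $W$. We consider the system
\[
dX(t)=[AX(t)+Bu(t)]\,dt+[CX(t)+Du(t)]\,dW(t),\qquad t\ge0,
\]
with $A,C\in\mathbb R^{n\times n}$ and $B,D\in\mathbb R^{n\times m}$, and the cost
\[
\mathbb E\int_0^\infty\big[X(t)^\top QX(t)+u(t)^\top Ru(t)\big]\,dt .
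\]

\textbf{Related work.} Global convergence of PG was proved by \citet{fazel} in discrete time, and extended to multiplicative noise by \citet{gravell}. The deterministic problem in continuous time was treated by \citet{bu20}, \citet{fp} and \citet{mohammadi}; see \citet{sontag} for recent work on its gradient domination. The theorems reproved here are Theorems 4.1 and 4.2 of \citet{zj}. All references to that paper are to its arXiv version.

In these proofs gradient domination is the short part. The long part is to show that a step of explicit length keeps the system stable and lowers the cost. \citet{fazel} and \citet{gravell} do this by a perturbation analysis of the state covariance. \citet{fp}, followed by \citet{zj}, differentiate both Lyapunov equations, assemble the Hessian and bound it term by term. That route also needs the blow-up of the cost at the boundary of the feasible set, and a continuation argument to keep the whole step inside the sublevel set. The shortest earlier proof we know is \citep[Theorem 1 and Lemma 1]{hu}; see also \citet{br}. It keeps the last two steps and bounds the Hessian by compactness, so it yields no explicit stepsize.

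\textbf{Contribution.} We replace all three steps by Theorem \ref{thm:smooth}. For an explicit $\theta$, every $K$ in the initial sublevel set and every $\|E\|\le1/\theta$, the gain $K+E$ is a stabilizer and the cost $J$ satisfies
\[
|J(K+E)-J(K)-\langle\nabla J(K),E\rangle|\le\theta^2\|E\|^2J(K+E).
\]
To prove this, we insert the first-order approximation of the new value matrix into the new Lyapunov equation and bound the residual. The unknown cost on the right is then absorbed on the left, so $K+E$ need not be known in advance to lie in the sublevel set. Compactness of that set, existence of the optimal gain and the Hessian bound all follow.

The other ingredients are known, and we prove them for completeness. The cost difference formula and its use for gradient domination come from \citet{fazel}. Quadratic growth and the eigenvector argument in Lemma \ref{lem:bounds} are as in \citet{bu20}. The comparison of the derivative of the value matrix with the value matrix, including the quadratic equation for $\theta$, is taken from \citet{fp} and \citet{zj}; see also \citet{bu19}. Certifying a new gain by an old Lyapunov function is classical \citep{kleinman} and appears in \citep[Section 4.3]{fp}. The passage from descent and gradient domination to a linear rate is due to \citet{polyak}.

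The original statement needs one correction. Its smoothness constant misses a factor $2$ in one term, and for $n\le3$ its descent inequality is false as printed. We obtain the theorem on gradient flow as printed for every $n$. We obtain the theorem on gradient descent as printed for $n\ge4$, and with the factor restored for every $n$.

Section 2 sets up the optimization problem. Section 3 gives the properties of the feasible set and the cost, and Section 4 derives convergence from them. Section 5 compares the constants on an example. Three proofs are placed in the appendices.

\textbf{Notation.} We write $\mathbb S^n$ for the symmetric matrices of order $n$, $\preceq$ for the semidefinite order and $\lambda_1$ for the least eigenvalue. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$, and $\langle U,V\rangle=\Tr(U^\top V)$. We often use $\lambda_1(S)\Tr Y\le\langle S,Y\rangle\le\|S\|\Tr Y$ for $S\in\mathbb S^n$ and $Y\succeq0$.

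\section{Preliminaries and problem statement}

\subsection{Mean-square stabilizers}

\begin{defi}
A gain $K\in\mathbb R^{m\times n}$ is a stabilizer if the control $u=KX$ gives $\mathbb E|X(t)|^2\to0$ from every initial state. We write $\cK$ for the set of stabilizers.
\end{defi}

Put $A_K=A+BK$ and $C_K=C+DK$. The Lyapunov operator on $\mathbb S^n$ and its adjoint are
\[
\cL_KS=A_K^\top S+SA_K+C_K^\top SC_K,\qquad
\cL_K^*S=A_KS+SA_K^\top+C_KSC_K^\top .
\]
The next lemma is standard (cf.\ \citealp{rami}). Its proof is recalled in Appendix A.

\begin{lem}\label{lem:lyap}
\begin{itemize}
\item[a.] The set $\cK$ is open. For $K\in\cK$ and $\Lambda\in\mathbb S^n$, the equation $\cL_KS+\Lambda=0$ has the unique solution $S=\int_0^\infty e^{t\cL_K}\Lambda\,dt$, which is positive (semi)definite if $\Lambda$ is. The same holds for $\cL_K^*$.
\item[b.] If $\cL_KP\prec0$ for some $P\succ0$, then $K\in\cK$.
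\end{itemize}
\end{lem}

\subsection{Problem statement}

The assumptions are those of \citet{zj}:
\begin{itemize}
\item $\cK$ is nonempty;
\item $Q$, $R$ and $\Sigma_0=\mathbb E X(0)X(0)^\top$ are positive definite.
\end{itemize}
The problem is to minimize over $\cK$ the cost $J(K)$ of the control $u=KX$. Put $Q_K=Q+K^\top RK$, and for $K\in\cK$ define $P_K,Y_K\succ0$ by
\begin{equation}\label{eq:lyap}
\cL_KP_K+Q_K=0,\qquad \cL_K^*Y_K+\Sigma_0=0 .
\end{equation}
It\^o's formula gives $\mathbb EX(t)X(t)^\top=e^{t\cL_K^*}\Sigma_0$, so $J(K)=\langle Y_K,Q_K\rangle$. By Cramer's rule, $Y_K$ and $J$ are smooth on $\cK$. Since $\langle Y_K,\cL_KS\rangle=-\langle\Sigma_0,S\rangle$, we have
\begin{equation}\label{eq:residual}
J(K)-\langle\Sigma_0,S\rangle=\langle Y_K,\ \cL_KS+Q_K\rangle
\qquad\text{for all }K\in\cK,\ S\in\mathbb S^n .
\end{equation}
In particular $J(K)=\langle\Sigma_0,P_K\rangle$.

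\section{Properties of the feasible set and the cost}

Fix $K_0\in\cK$, and let $J_0=J(K_0)$ and $\cK_0=\{K\in\cK:J(K)\le J_0\}$. We abbreviate
\[
q=\lambda_1(Q),\quad r=\lambda_1(R),\quad \sigma=\lambda_1(\Sigma_0),\quad
a=\|A\|,\quad b=\|B\|,\quad d=\|D\| .
\]
If $B=0$, let $b$ be any positive number instead. Set
\[
p=\frac{J_0}{\sigma},\qquad \kappa=\frac{2pb}{r}+\frac ab,\qquad
\beta=b+d\|C\|+d^2\kappa,\qquad \eta=\frac{\sigma}{2(a+b\kappa)},
\]
and let $\theta$ be the positive root of
\begin{equation}\label{eq:theta}
q\theta^2=2p\beta\theta+\|R\| .
\end{equation}
Note that $q\theta>2p\beta\ge2pb$. The constants in the convergence theorems are
\begin{equation}\label{eq:constants}
L_0=2\theta^2J_0,\qquad
\mu=\frac{J_0}{4qr\eta^2}=\frac{4J_0}{qr\sigma^2}\Big(a+\frac{b^2J_0}{r\sigma}\Big)^2 .
\end{equation}

\subsection{Bounds on the sublevel set}

\begin{lem}\label{lem:bounds}
For $K\in\cK$ we have $\Tr Y_K\le J(K)/q$. For $K\in\cK_0$ we also have
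\[
\|P_K\|\le p,\qquad \|K\|\le\kappa-1/\theta,\qquad Y_K\succeq\eta I .
\]
\end{lem}

\begin{proof}
The bounds on $\Tr Y_K$ and $\|P_K\|$ follow from $J(K)=\langle Y_K,Q_K\rangle=\langle\Sigma_0,P_K\rangle$.

Let $k=\|K\|$. By \eqref{eq:lyap}, $qI+rK^\top K\preceq-A_K^\top P_K-P_KA_K$, so $q+rk^2\le2p(a+bk)$. Inserting $rk^2\ge4pbk-4p^2b^2/r$ gives $k\le\kappa-q/(2pb)\le\kappa-1/\theta$.

Finally, if $Y_Kv=\lambda v$ with $|v|=1$, then \eqref{eq:lyap} gives
$\sigma\le v^\top\Sigma_0v\le-2\lambda v^\top A_Kv\le2\lambda(a+b\kappa)$.
\end{proof}

In particular $\eta\le J_0/q$, and therefore
\begin{equation}\label{eq:muL}
4\mu r\eta\ge1,\qquad\text{and}\qquad 2\mu L\ge1\ \text{ for every } L\ge 2rJ_0/q .
\end{equation}
By \eqref{eq:theta}, this range includes every $L\ge L_0$.

\subsection{Gradient expression}

For $K\in\cK$ let $M_K=RK+B^\top P_K+D^\top P_KC_K$ and $R_K=R+D^\top P_KD\succeq rI$. Expanding in $E\in\mathbb R^{m\times n}$ and using \eqref{eq:lyap}, we find
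\begin{equation}\label{eq:expand}
\cL_{K+E}P_K+Q_{K+E}=E^\top M_K+M_K^\top E+E^\top R_KE .
\end{equation}

\begin{lem}\label{lem:grad}
If $K$ and $K+E$ belong to $\cK$, then
\begin{equation}\label{eq:difference}
J(K+E)-J(K)=\langle Y_{K+E},\ E^\top M_K+M_K^\top E+E^\top R_KE\rangle .
\end{equation}
Consequently $\nabla J(K)=2M_KY_K$.
\end{lem}

\begin{proof}
Apply \eqref{eq:residual} at $K+E$ with $S=P_K$, and use \eqref{eq:expand}. The gradient formula follows because $Y_{K+E}\to Y_K$ as $E\to0$.
\end{proof}

\subsection{Smoothness property}

\begin{thm}\label{thm:smooth}
Let $K\in\cK_0$. Then $\|\nabla J(K)\|_F\le\theta J(K)$. Moreover, if $\|E\|\le1/\theta$, then $K+E\in\cK$ and
\begin{equation}\label{eq:key}
|J(K+E)-J(K)-\langle\nabla J(K),E\rangle|\le\theta^2\|E\|^2J(K+E).
\end{equation}
\end{thm}

The proof, in Appendix B.1, uses \eqref{eq:residual} once more, with a first-order correction added to $P_K$.

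\begin{corollary}\label{cor:compact}
The set $\cK_0$ is compact. Hence $J$ attains its minimum over $\cK$ at some $K_*\in\cK_0$.
\end{corollary}

\begin{proof}
The set is bounded by Lemma \ref{lem:bounds}. A point of its closure is within $1/\theta$ of a point of $\cK_0$, so it lies in $\cK$. As $J$ is continuous on $\cK$, it lies in $\cK_0$.
\end{proof}

\begin{remark}
Replacing $E$ by $tE$ in \eqref{eq:key} and letting $t\to0$ gives $|\nabla^2J(K)[E,E]|\le L_0\|E\|_F^2$ on $\cK_0$. This is the $L$-smoothness property with $L=L_0$. The convergence proofs do not use it.
\end{remark}

\subsection{Gradient domination property}

\begin{thm}\label{thm:dom}
For every $K\in\cK_0$,
\begin{equation}\label{eq:dom}
\frac1{4\mu}\|K-K_*\|_F^2\le J(K)-J(K_*)\le\mu\|\nabla J(K)\|_F^2 .
\end{equation}
In particular the minimizer $K_*$ is unique.
\end{thm}

Both inequalities come from \eqref{eq:difference}; see Appendix B.2.

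\begin{remark}
The equation $M_{K_*}=0$ is the usual formula $K_*=-R_{K_*}^{-1}(B^\top P_{K_*}+D^\top P_{K_*}C)$, and it turns the first equation of \eqref{eq:lyap} into the stochastic algebraic Riccati equation. Solvability of that equation is thus a consequence of the argument.
\end{remark}

\section{Gradient methods and their convergence}

Let $L$ be any number with $L\ge L_0$, and write $J_*=J(K_*)$. We first treat the gradient flow
\begin{equation}\label{eq:flow}
\dot K_t=-\nabla J(K_t),\qquad K_0\in\cK .
\end{equation}

\begin{thm}\label{thm:flow}
Equation \eqref{eq:flow} has a unique solution on $[0,\infty)$, with the following properties.
\begin{itemize}
\item[a.] $J(K_t)$ is nonincreasing, and $K_t\in\cK_0$ for all $t$.
\item[b.] $\nabla J(K_t)\to0$, and $\min_{0\le t\le T}\|\nabla J(K_t)\|_F^2\le J_0/T$ for all $T>0$.
\item[c.] $J(K_t)-J_*\le(J_0-J_*)e^{-t/\mu}$, and
\[
\|K_t-K_*\|_F\le2\sqrt{\mu(J_0-J_*)}\,e^{-\frac t{2\mu}}\le4\mu\sqrt{L(J_0-J_*)}\,e^{-\frac t{2\mu}} .
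\]
\end{itemize}
The last inequality requires only $L\ge2rJ_0/q$.
\end{thm}

Its discrete counterpart is gradient descent with stepsizes $\alpha_j$:
\begin{equation}\label{eq:gd}
K_{j+1}=K_j-\alpha_j\nabla J(K_j),\qquad K_0\in\cK .
\end{equation}

\begin{thm}\label{thm:gd}
If $0<\alpha_j\le2/L$ for all $j$, then all iterates lie in $\cK_0$ and
\begin{equation}\label{eq:descent}
J(K_{j+1})\le J(K_j)-\alpha_j\Big(1-\frac{L\alpha_j}2\Big)\|\nabla J(K_j)\|_F^2 .
\end{equation}
Suppose further that $\varepsilon_1\le\alpha_j\le2/L-\varepsilon_2$ with $\varepsilon_1,\varepsilon_2>0$. Put $c=\varepsilon_1\varepsilon_2L/2$ and $\rho=1-c/\mu$. Then $0\le\rho<1$, $\nabla J(K_j)\to0$, and
\begin{gather*}
\min_{0\le j\le k}\|\nabla J(K_j)\|_F^2\le\frac{J_0}{c(k+1)},\\
J(K_j)-J_*\le\rho^j(J_0-J_*),\qquad \|K_j-K_*\|_F^2\le4\mu(J_0-J_*)\rho^j .
\end{gather*}
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:flow}]
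The vector field is smooth on the open set $\cK$. Along the unique maximal solution, $\frac d{dt}J(K_t)=-\|\nabla J(K_t)\|_F^2$. The solution therefore stays in the compact set $\cK_0$ and is global. Integration over $[0,T]$ gives the bound in b. By \eqref{eq:dom},
\[
\frac d{dt}\big(J(K_t)-J_*\big)\le-\frac1\mu\big(J(K_t)-J_*\big),
\]
which gives the first bound in c. The other two follow from \eqref{eq:dom} and \eqref{eq:muL}. Finally $K_t\to K_*$ implies $\nabla J(K_t)\to\nabla J(K_*)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gd}]
Let $K\in\cK_0$, $G=\nabla J(K)$ and $0<\alpha\le2/L$. Put $K'=K-\alpha G$ and $s=\theta\alpha\|G\|_F$. By Theorem \ref{thm:smooth}, $s\le\alpha\theta^2J_0\le L\alpha/2\le1$. Hence $K'\in\cK$ and
\[
J(K')\le J(K)-\alpha\|G\|_F^2+s^2J(K').
\]
Rearranging and using $\theta^2J(K)\le L/2$, we get
\[
(1-s^2)\big(J(K)-J(K')\big)\ge\alpha\|G\|_F^2-s^2J(K)\ge\alpha\Big(1-\frac{L\alpha}2\Big)\|G\|_F^2\ge0 .
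\]
If $\alpha<2/L$, then $0<1-s^2\le1$, so this factor may be dropped. The resulting inequality extends to $\alpha=2/L$ by continuity of $J$ on $\cK$. In particular $K'\in\cK_0$, and \eqref{eq:descent} follows by induction.

Under the further assumption, $0<c\le\alpha_j(1-L\alpha_j/2)\le1/(2L)\le\mu$ by \eqref{eq:muL}, so $0\le\rho<1$. Summing \eqref{eq:descent} gives $c\sum_j\|\nabla J(K_j)\|_F^2\le J_0$, which proves both claims on the gradient. By \eqref{eq:descent} and \eqref{eq:dom}, $J(K_{j+1})-J_*\le\rho\,(J(K_j)-J_*)$. The bound on $K_j-K_*$ then follows from \eqref{eq:dom}.
\end{proof}

\section{Comparison of constants and an example}

This section is not needed for the proofs above. Our $\mu$ is the constant in Theorem 3.2 of \citet{zj}. Write $\LZJ$ for the constant printed in their Theorem 3.1, which is defined when $B\neq0$. In the present notation,
\[
L_0=\frac{2J_0}q\big(\|R\|+2p\beta\theta\big),\qquad
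\LZJ=\frac{2J_0}q\big(\|R\|+pd^2+\sqrt n\,p\beta'\theta'\big).
\]
Here $\beta'=b+d\|C\|+\|D\|_F^2\kappa\ge\beta$, and $\theta'\ge\theta$ is the positive root of \eqref{eq:theta} with $\beta$ increased to $b+d\|C\|_F+d^2\kappa$.

Since $\LZJ\ge2rJ_0/q$, Theorem \ref{thm:flow} holds with $L=\LZJ$ for every $n$. For $n\ge4$ we have $\LZJ\ge L_0$, so Theorem \ref{thm:gd} also holds with $L=\LZJ$. In their Appendix C.1, three cross terms of the Hessian enter with coefficient $2$ but are counted once in the final sum. Restoring this coefficient replaces $\sqrt n$ by $2\sqrt n$, and the resulting constant is at least $L_0$ for every $n$.

For $n\le3$ a correction cannot be avoided. Let $m=1$, $b>0$, and take
\begin{gather*}
A=-\operatorname{diag}(\tfrac12,b,\dots,b),\qquad B=be_1,\qquad C=0,\qquad D=0,\\
Q=\Sigma_0=I,\qquad R=1,\qquad K_0=0,
\end{gather*}
where $e_1$ is the first coordinate vector. For $k<1/(2b)$,
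\[
J(ke_1^\top)=\frac{1+k^2}{1-2bk}+\frac{n-1}{2b}.
\]
Lemma \ref{lem:grad} gives $G:=\nabla J(0)=2be_1^\top$, and so
\[
J(-\alpha G)=J_0-\alpha\|G\|_F^2+\frac{1+4b^2}{1+4b^2\alpha}\,\alpha^2\|G\|_F^2 .
\]
Thus \eqref{eq:descent} can hold for all small stepsizes only if $L\ge2+8b^2$. For $n=b=1$ this means $L\ge10$, whereas $\LZJ=4+2\sqrt2$. For any fixed $n$, as $b\to\infty$ we have $p=J_0\to1$, $\beta=\beta'=b$ and $\theta=\theta'\sim2b$. Hence
\[
\frac{\LZJ}{2+8b^2}\to\frac{\sqrt n}2,\qquad \frac{L_0}{2+8b^2}\to1 .
\]
So \eqref{eq:descent} can fail with $L=\LZJ$ for each $n\le3$. Also, in no dimension can $L_0$ be multiplied by a fixed factor less than $1$.

\begin{remark}
If $n\le3$ and $L=\LZJ$ happens to bound the Hessian on $\cK_0$, then Theorem \ref{thm:gd} holds for this $L$ too, by the customary exit argument. Let $K\in\cK_0$ and $G=\nabla J(K)\ne0$. By Corollary \ref{cor:compact} there is a largest $\tau>0$ such that $K-\alpha G\in\cK_0$ for $0\le\alpha\le\tau$, and $J(K-\tau G)=J_0$ because $\cK$ is open. Taylor's formula gives \eqref{eq:descent} for $\alpha\le\tau$, and the case $\alpha=\tau$ forces $\tau\ge2/L$. The rest of the proof is unchanged.
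\end{remark}

\appendix

\section{The Lyapunov lemma}

\begin{proof}[Proof of Lemma \ref{lem:lyap}]
For any gain $K$ and any square-integrable initial state, It\^o's formula shows that $V(t)=\mathbb EX(t)X(t)^\top$ solves $\dot V=\cL_K^*V$. Every matrix $xx^\top$ occurs as $V(0)$. These matrices generate the positive semidefinite cone, so $e^{t\cL_K^*}$ preserves this cone. The cone is self-dual, so $e^{t\cL_K}$ preserves it as well.

The matrices $xx^\top$ also span $\mathbb S^n$. Hence $K\in\cK$ if and only if $e^{t\cL_K^*}\to0$, that is, all eigenvalues of $\cL_K$ have negative real part. This is an open condition, and it implies $-\cL_K^{-1}=\int_0^\infty e^{t\cL_K}dt$. The integrand $e^{t\cL_K}\Lambda$ is positive semidefinite if $\Lambda\succeq0$, and positive definite near $t=0$ if $\Lambda\succ0$. The same applies to $\cL_K^*$, which proves a.

In b, choose $\gamma>0$ with $\cL_KP\preceq-\gamma P$. Then $\frac d{dt}\langle P,V\rangle\le-\gamma\langle P,V\rangle$, so $\Tr V(t)\to0$.
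\end{proof}

\section{Properties of $J(K)$}

\subsection{Smoothness}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Let $\|E\|\le1/\theta$, and write $P=P_K$, $M=M_K$ and $\Delta=\cL_{K+E}-\cL_K$. For $S\in\mathbb S^n$ put $N(S)=B^\top S+D^\top SC_K$, so that
\[
M=RK+N(P),\qquad \Delta S=E^\top N(S)+N(S)^\top E+E^\top D^\top SDE .
\]
The bound $\|K\|\le\kappa-1/\theta$ gives $\|N(S)\|\le(\beta-d^2/\theta)\|S\|$, and hence
\begin{equation}\label{eq:Delta}
\|\Delta S\|\le(2\beta-d^2/\theta)\,\|E\|\,\|S\| .
\end{equation}

\emph{Stability.} We have $\cL_{K+E}P=-Q_K+\Delta P\preceq(-q+2p\beta/\theta)I\prec0$. By Lemma \ref{lem:lyap}b, $K+E\in\cK$.

\emph{The first-order term.} Let $Z$ solve $\cL_KZ+E^\top M+M^\top E=0$. Then
\[
\langle\Sigma_0,Z\rangle=\langle Y_K,E^\top M+M^\top E\rangle=\langle\nabla J(K),E\rangle .
\]
For a unit vector $x$ put $w=|R^{1/2}Kx|$. By \eqref{eq:theta},
\[
2|Mx|\le2\|R\|^{1/2}w+2p\beta\le\theta w^2+\frac{\|R\|}\theta+2p\beta=\theta(w^2+q)\le\theta\,x^\top Q_Kx .
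\]
Thus $\pm(E^\top M+M^\top E)\preceq\theta\|E\|Q_K$, and Lemma \ref{lem:lyap}a gives $\pm Z\preceq\theta\|E\|P$. It follows that
\[
\|Z\|\le\theta p\|E\|,\qquad \langle\nabla J(K),E\rangle\le\theta\|E\|J(K).
\]
Taking for $E$ a small positive multiple of $\nabla J(K)$ yields $\|\nabla J(K)\|_F\le\theta J(K)$.

\emph{The residual.} By \eqref{eq:expand} and the definition of $Z$,
\[
H:=\cL_{K+E}(P+Z)+Q_{K+E}=E^\top R_KE+\Delta Z .
\]
By \eqref{eq:Delta} and \eqref{eq:theta},
\[
\|H\|\le\big(\|R\|+pd^2+(2\beta-d^2/\theta)\theta p\big)\|E\|^2=q\theta^2\|E\|^2 .
\]
Now \eqref{eq:residual} at $K+E$, with $S=P+Z$, reads
\[
J(K+E)-J(K)-\langle\nabla J(K),E\rangle=\langle Y_{K+E},H\rangle .
\]
Since $\Tr Y_{K+E}\le J(K+E)/q$, this proves \eqref{eq:key}.
\end{proof}

\subsection{Gradient domination}

\begin{proof}[Proof of Theorem \ref{thm:dom}]
Since $R_K\succeq rI$, completing the square gives
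\[
E^\top M_K+M_K^\top E+E^\top R_KE\succeq-\tfrac1rM_K^\top M_K .
\]
Take $E=K_*-K$ in \eqref{eq:difference}. By Lemma \ref{lem:bounds},
\[
J(K)-J(K_*)\le\frac{\Tr Y_{K_*}}r\|M_K\|_F^2\le\frac{J_0}{qr}\cdot\frac{\|2M_KY_K\|_F^2}{4\eta^2}=\mu\|\nabla J(K)\|_F^2 .
\]
As $\cK$ is open, $2M_{K_*}Y_{K_*}=\nabla J(K_*)=0$, so $M_{K_*}=0$. Now use \eqref{eq:difference} with base point $K_*$ and increment $-E$:
\[
J(K)-J(K_*)=\langle Y_K,E^\top R_{K_*}E\rangle\ge r\eta\|E\|_F^2 .
\]
By \eqref{eq:muL}, $r\eta\ge1/(4\mu)$.
\end{proof}

\end{document}
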